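# Consistency of Random Survival Forests: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Ishwaran and Kogalur that random survival forests are uniformly consistent when every variable is a factor. It rests on one deterministic inequality, obtained by comparing signs in a finite sum, which bounds the error of a Kaplan–Meier curve by the error of an ordinary sample average. The law of large numbers then gives consistency of a tree, and Chebyshev's inequality extends this to the bootstrap. The conclusion is stronger than the original one: it holds at each feature value, and the number of trees may vary arbitrarily with the sample size. We make explicit two conditions on censoring that the original proof uses tacitly, and show that the statement is false without either of them.

## 1 Introduction

Random survival forests (RSF) were introduced by Ishwaran et al. (2008) to adapt the random forests of Breiman (2001) to right-censored data. Ishwaran and Kogalur (2008), abbreviated IK below, proved that RSF is uniformly consistent on a finite feature space. Their theorem allows bootstrapping, random selection of variables and any splitting rule.

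IK first observe that a fully grown tree eventually separates all feature values. We keep this step. The difficulty lies in what remains, the uniform convergence of the Kaplan–Meier (KM) estimator in a terminal node before and after resampling. For the original sample IK invoke a theorem proved by martingale methods (Andersen et al., 1993, Theorem IV.3.1). For the bootstrap they rewrite the resampling in two stages, compare the random node sizes, and invoke a bound of Lo and Singh (1986) for the bootstrapped KM process.

Later work has widened the setting. Cui et al. (2022) treat continuous features using concentration inequalities. Closest to the present problem, Bladt and Lemvig (2026) prove weak and strong consistency of forests for multi-state data on a finite feature space, using continuity of the Nelson–Aalen functional and product integration. This is the shortest earlier route known to us, and for the KM estimator it is classical (Gill and Johansen, 1990; Gill, 1994). It requires Glivenko–Cantelli theorems for the sample and its bootstrap, identification of the cumulative hazard from the observed data, continuity of the Stieltjes integral that defines this hazard, and continuity of the product integral.

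Our proof uses no hazards, martingales, Stieltjes integrals or product integrals. It starts from the self-consistency equation of Efron (1967), which is linear in the reciprocal of the survival function. The KM estimator solves this equation exactly, and the true survival function solves it in expectation. We subtract the two equations and look at the first time a certain finite sum reaches its largest absolute value. The resulting error bound (Lemma 1) holds for every data set, with or without ties. It therefore applies to a bootstrap sample as it stands.

Self-consistency has long been used in large-sample theory, for example by Tsai and Crowley (1985) and, for doubly censored data, by Gu and Zhang (1993). Strawderman and Baer (2024) relate it to linear Volterra equations, and Bačák (2026) proves convergence of Efron's iteration for a fixed sample. Our contribution is the sign argument of Lemma 1, which we have not seen used for this purpose, and the short consistency proof that it yields.

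Sections 2 and 3 describe the algorithm and the feature space, and Section 4 states the results. The censoring hypotheses printed in IK must be understood within each feature value. Section 4.1 makes this precise, and Section 5 gives counterexamples to the literal reading. The proofs are in Section 6. All references to IK are to the arXiv version. We do not discuss their Theorem 3, a separate result on approximation.

## 2 Random survival forests algorithm

A case is a triple $(\mathbf X_i,T_i,\delta_i)$, where $\mathbf X_i$ is a feature, $T_i\ge0$ is an observed time, and $\delta_i$ is 1 for an event and 0 for a censored time. Fix an integer $d_0\ge1$. A forest is built from $n$ cases as follows.

1. Independently for each of $B$ trees, sample $n$ cases with replacement. Repeated cases are counted with multiplicity.
2. At a node, choose $p$ candidates at random from the available variables, meaning those that are not constant there. Take all of them if fewer than $p$ are available.
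3. Call a split admissible if each daughter has at least $d_0$ events. If the candidates offer an admissible split, choose one by any rule and continue in both daughters. Otherwise the node is terminal.
4. Each tree predicts at $\mathbf x$ by the KM estimator of the terminal node containing $\mathbf x$. The forest averages these predictions.

For a list of $m\ge1$ cases, let $e(u)$ be the number of events at time $u$ and let $y(u)=\#\{i:T_i\ge u\}$. The KM estimator of the list is

$$
\hat S(s)=\prod_{u\le s}\frac{y(u)-e(u)}{y(u)},\tag{1}
$$

where $u$ runs over the distinct observed times.

We write $\hat S(s|\mathbf x)$ for the prediction of a tree grown on the original data, $\hat S^*(s|\mathbf x)$ for that of a bootstrap tree, and $\hat S_e(s|\mathbf x)$ for that of the forest.

## 3 The feature space

Each variable is a factor, so the feature space $\mathscr X$ is a finite product of finite sets of labels. A split divides the labels of one variable in the current node into two nonempty groups. We call the cases with feature $\mathbf x$ the *cell* of $\mathbf x$. The following observation, due to IK, is all that we need to know about trees.

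**Saturation.** *If every cell of a sample contains at least $d_0$ events, then every tree grown on that sample predicts at $\mathbf x$ by the KM estimator of the cell of $\mathbf x$.*

Indeed, a node containing two feature values has an available variable. Any split on any available variable leaves a whole cell in each daughter and is therefore admissible. Such a node cannot be terminal.

## 4 Properties of survival forests

### 4.1 Assumptions

The cases are independent copies of $(\mathbf X,T,\delta)$, where $T=\min(T^o,C)$ and $\delta=I(T^o\le C)$ for an event time $T^o$ and a censoring time $C$. The law $\mu$ of $\mathbf X$ gives positive mass to every point of $\mathscr X$. The target is

$$
S(s|\mathbf x)=\mathbb P\{T^o>s\mid \mathbf X=\mathbf x\},
$$

which we assume to be continuous in $s$. Fix $t>0$. We assume that for every $\mathbf x\in\mathscr X$:

- **(A1)** $T^o$ and $C$ are independent given $\mathbf X=\mathbf x$;
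- **(A2)** $\mathbb P\{T>t\mid\mathbf X=\mathbf x\}>0$;
- **(A3)** $\mathbb P\{\delta=1\mid\mathbf X=\mathbf x\}>0$.

We now compare these conditions with those of IK. They assume that $S(\cdot|\mathbf x)$ has a hazard function $\alpha(\cdot|\mathbf x)$, positive on $[0,t]$ for some $\mathbf x=\mathbf x_0$. They also assume that $T^o$ is independent of $C$, that $\mathbf X$ is independent of $\delta$, and that $\mathbb P\{C>0\}>0$. Their forest theorem concerns $0<t<\tau^*$, where

$$
\tau=\min_{\mathbf x}\,\sup\{s:S(s|\mathbf x)>0\},\qquad
\tau^*=\min\bigl(\tau,\ \sup\{s:\mathbb P\{T^o>s\}\mathbb P\{C>s\}>0\}\bigr).
$$

*If independent censoring is understood to mean that $C$ is independent of $(\mathbf X,T^o)$, these hypotheses imply (A1)–(A3) for every such $t$.* Condition (A1) is immediate. The probability in (A2) is $S(t|\mathbf x)\mathbb P\{C>t\}$, which is positive because $t<\tau^*$. Finally, (A1) and (A2) give

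$$
\mathbb P\{\delta=1\mid\mathbf X=\mathbf x_0\}\ge\bigl(1-S(t|\mathbf x_0)\bigr)\,\mathbb P\{C>t\mid\mathbf X=\mathbf x_0\}>0,
$$

and independence of $\mathbf X$ and $\delta$ carries this to every $\mathbf x$.

If $C$ may depend on $\mathbf X$, then (A1) and (A2) have to be assumed, and (A3) follows from the hypotheses of IK in the same way. Their proof uses both conditions. It applies the random censorship model inside each cell, which is (A1). It also asserts that the fraction of cases with $\mathbf X_i=\mathbf x$, $T_i\ge t$ and $\delta_i=1$ has a positive limit, which implies (A2) by continuity of $S(\cdot|\mathbf x)$. Section 5 shows that neither condition can be omitted.

### 4.2 Uniform consistency of survival trees

Write $\|f\|=\sup_{0\le s\le t}|f(s)|$. We measure the error of a predictor $V$ by

$$
\Delta(V)=\max_{\mathbf x\in\mathscr X}\|V(\cdot|\mathbf x)-S(\cdot|\mathbf x)\|.
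$$

**Theorem 1.** *Under (A1)–(A3), $\Delta(\hat S)\to0$ almost surely as $n\to\infty$.*

### 4.3 Uniform consistency of survival forests

Let $\mathbb P^*$ and $\mathbb E^*$ refer to the resampling and the random choices made in growing the trees, with the data held fixed.

**Theorem 2.** *Under (A1)–(A3), for almost every data sequence and any numbers of trees $B=B_n\ge1$,*

$$
\mathbb E^*\Delta(\hat S_e)\le\mathbb E^*\Delta(\hat S^*)\longrightarrow0\qquad\text{as }n\to\infty.
$$

An average over $\mathbf x$ is at most the maximum. Markov's inequality therefore gives, in the notation of IK,

$$
\sup_{s\in[0,t]}\bigl|\mu(\hat S^*(s|\mathbf X))-\mu(S(s|\mathbf X))\bigr|\le\Delta(\hat S^*)=o_p^*(1),
$$

and likewise for $\hat S_e$. Here $\mu(\cdot)$ denotes expectation over $\mathbf X$, and $o_p^*(1)$ denotes convergence to zero in $\mathbb P^*$-probability for almost every data sequence. This is the conclusion of their Theorem 2, without its additional $o_p(1)$ term.

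### 4.4 A uniform bound for a terminal node

Both theorems come from the following bound, which involves no probability. Let $S:[0,t]\to(0,1]$ be nonincreasing, and for $s\in[0,t]$ put

$$
q_s(T,\delta)=
\begin{cases}
1,&T>s,\\
0,&T\le s,\ \delta=1,\\
S(s)/S(T),&T\le s,\ \delta=0.
\end{cases}\tag{2}
$$

This is the chance of surviving past $s$ that $S$ assigns to a case with the given record. It lies in $[0,1]$ and is nonincreasing in $s$. For any list $(T_i,\delta_i)_{i=1}^m$, define

$$
\tilde S(s)=\frac1m\sum_{i=1}^m q_s(T_i,\delta_i),\qquad r(s)=\frac1m\sum_{i=1}^m I(T_i>s).
$$

**Lemma 1.** *If $r(t)>0$, the KM estimator of the list satisfies*

$$
\|\hat S-S\|\le\frac{2}{r(t)}\,\|\tilde S-S\|.
$$

## 5 Examples

The following examples show why the hypotheses of IK have to be read as in Section 4.1. Each has a single binary feature and satisfies all of their printed hypotheses. Nothing in this section is needed for the proofs.

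**Example 1: (A1) cannot be omitted.** Let $T^o$ and $C$ be independent standard exponentials, and let $X=I(T>1)$. Then $\delta$ is a fair coin independent of $(X,T)$. Given $X=0$, the time $T^o$ has an everywhere positive density. Given $X=1$, the time $T^o-1$ is standard exponential. Thus $\tau^*=\infty$.

The same law of $(X,T,\delta)$ arises in a second model where, given $X$, the event and censoring times are independent with common survival function $\sqrt{\mathbb P\{T>s|X\}}$. That model satisfies (A1)–(A3) with $t=1/2$. By Theorems 1 and 2, both $\mu(\hat S(t|X))$ and $\mu(\hat S^*(t|X))$ converge to

$$
\mathbb E\sqrt{\mathbb P\{T>t|X\}}<\sqrt{\mathbb P\{T>t\}}=e^{-t}.
$$

Jensen's inequality is strict here because $\mathbb P\{T>t|X\}$ is not constant. The true value in the first model is $e^{-t}$.

**Example 2: (A2) cannot be omitted.** Let $\mathbb P\{X=1\}=1/10$. Let $C=\log2$ when $X=0$, and let $C$ be standard exponential when $X=1$. Take $T^o$ standard exponential and independent of $(X,C)$. Then $\mathbb P\{\delta=1|X\}=1/2$ and $\tau^*=\infty$, and (A1) and (A3) hold.

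Once the root is split, the prediction at $X=0$ is constant from time $\log2$ onward. The $\mu$-average of the predictions therefore falls by at most $1/10$ between $\log2$ and $\log4$. The true curve falls by $1/4$.

**Example 3: the time range for trees.** IK state their tree theorem for $t<\tau$ rather than $t<\tau^*$. This range is too large even when $C$ is independent of $(X,T^o)$. If $C=1$ and $T^o$ is standard exponential and independent of $X$, then $\tau=\infty$, but every prediction is constant after time 1.

### 5.1 Remarks

1. Condition (A1) enters the proofs only through the identity (4) below. Given (A2) and (A3), that identity is also necessary for the conclusion of Theorem 1. Indeed, if $\|\hat S-S\|\to0$ in a cell, then the left side of (3) tends to zero, so $\tilde S\to S$. The law of large numbers then gives (4).

2. Lemma 1 also gives the usual rate of convergence. Consider $m$ independent cases drawn given $\mathbf X=\mathbf x$, and let $S=S(\cdot|\mathbf x)$. By (A1), $\tilde S$ is the conditional expectation, given the observed data, of the empirical survival function $S_m^o$ of the true event times. The inequality $\mathbb P\{\|S_m^o-S\|>a\}\le2e^{-2ma^2}$ for $a>0$ (Massart, 1990) and Jensen's inequality yield
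$$
\mathbb E\bigl[r(t)\|\hat S-S\|\bigr]\le2\,\mathbb E\|S_m^o-S\|\le\sqrt{2\pi/m}.
$$
An exponential inequality for the KM error, weighted by the censoring survival function, was proved by Bitouzé, Laurent and Massart (1999).

## 6 Proofs

*Proof of Lemma 1.* Since $r(t)>0$, every factor in (1) with $u\le t$ is positive, so $\hat S>0$ on $[0,t]$. On this interval,

$$
\frac{r(s)}{S(s)}+\frac1m\sum_{T_i\le s,\ \delta_i=0}\frac1{S(T_i)}=\frac{\tilde S(s)}{S(s)},
\qquad
\frac{r(s)}{\hat S(s)}+\frac1m\sum_{T_i\le s,\ \delta_i=0}\frac1{\hat S(T_i)}=1.
$$

The first identity is the definition of $\tilde S$. The second is Efron's equation. To verify it, note that its left side starts from 1, with $r(0-)=\hat S(0-)=1$, and can change only at an observed time $u$. There its jump is

$$
\frac1m\left(\frac{y(u)-e(u)}{\hat S(u)}-\frac{y(u)}{\hat S(u-)}\right),
$$

which is zero by (1). Put $f=1/S-1/\hat S$ and subtract the two identities:

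$$
r(s)f(s)+A(s)=\frac{\tilde S(s)-S(s)}{S(s)},\qquad\text{where }A(s)=\frac1m\sum_{T_i\le s,\ \delta_i=0}f(T_i).\tag{3}
$$

Fix $s\le t$ and let $K=\|\tilde S-S\|/S(s)$. Since $S$ is nonincreasing, $|rf+A|\le K$ on $[0,s]$.

We claim that $|A|\le K$ on $[0,s]$ as well. The function $A$ is a right-continuous step function with $A(0-)=0$. If it is not identically zero on $[0,s]$, let $u$ be the first point at which $|A|$ attains its maximum there. Then $|A(u)|>|A(u-)|$, so the jump of $A$ at $u$ has the sign of $A(u)$. This jump is a positive multiple of $f(u)$. Hence $f(u)$ and $A(u)$ have the same sign, and

$$
|A(u)|\le|r(u)f(u)+A(u)|\le K.
$$

This proves the claim. It follows that $r(s)|f(s)|\le2K$, and so

$$
|\hat S(s)-S(s)|=\hat S(s)S(s)|f(s)|\le\frac{2KS(s)}{r(s)}\le\frac{2\|\tilde S-S\|}{r(t)}.\qquad\square
$$

*Proof of Theorem 1.* Since $\mathscr X$ is finite, it suffices to treat one $\mathbf x$. Let $S=S(\cdot|\mathbf x)$ and $\rho=\mathbb P\{T>t\mid\mathbf X=\mathbf x\}$. By (A2), $S(t)\ge\rho>0$. Checking the cases $C>s$ and $C\le s$ in (2) gives

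$$
q_s(T,\delta)=S(s)\,\frac{I(T^o>\min(s,C))}{S(\min(s,C))}.
$$

By (A1), the fraction has mean 1 given $C$ and $\mathbf X=\mathbf x$. Therefore

$$
\mathbb E[q_s(T,\delta)\mid\mathbf X=\mathbf x]=S(s),\qquad0\le s\le t.\tag{4}
$$

Compute $\tilde S$ and $r$ from the cell of $\mathbf x$. Given $\varepsilon>0$, use continuity to choose $0=s_0<\dots<s_k=t$ with $S(s_{j-1})-S(s_j)\le\varepsilon$ for each $j$. Both $S$ and $\tilde S$ are nonincreasing, so, as in Pólya's classical argument,

$$
\tilde S(s_j)-S(s_j)-\varepsilon\le\tilde S(s)-S(s)\le\tilde S(s_{j-1})-S(s_{j-1})+\varepsilon\qquad\text{for }s\in[s_{j-1},s_j].
$$

Saturation and Lemma 1 now show that, whenever every cell has at least $d_0$ events and $r(t)>0$,

$$
\|\hat S(\cdot|\mathbf x)-S\|\le\frac2{r(t)}\Bigl(\varepsilon+\max_{0\le j\le k}|\tilde S(s_j)-S(s_j)|\Bigr).\tag{5}
$$

Apply the strong law of large numbers. Almost surely, the number of events in each cell, divided by $n$, has a limit that is positive by (A3). Also $r(t)\to\rho$, and $\tilde S(s_j)\to S(s_j)$ by (4). Thus (5) holds for all large $n$, and its right side tends to $2\varepsilon/\rho$. Let $\varepsilon$ run through $1,1/2,1/3,\dots$ to finish. $\square$

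*Proof of Theorem 2.* The bound (5) is deterministic, so it holds for $\hat S^*$ when the event counts, $r$ and $\tilde S$ are computed from the bootstrap sample. For fixed $\varepsilon$, its conditions and its right side involve only finitely many averages

$$
\frac1n\sum_{i=1}^ng(\mathbf X_i^*,T_i^*,\delta_i^*)
$$

with fixed functions $0\le g\le1$, since an average over a cell is a ratio of two such averages. Under $\mathbb P^*$, each has variance at most $1/n$, and its mean is the corresponding average over the original data.

Fix a data sequence along which these original averages converge to their expectations for every $\mathbf x$ and every $\varepsilon\in\{1,1/2,\dots\}$. Almost every sequence has this property. By Chebyshev's inequality, the bootstrap averages converge to the same limits in $\mathbb P^*$-probability. Hence the conditions for (5) hold with $\mathbb P^*$-probability tending to one, and

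$$
\mathbb P^*\bigl\{\|\hat S^*(\cdot|\mathbf x)-S(\cdot|\mathbf x)\|>3\varepsilon/\rho\bigr\}\longrightarrow0.
$$

Since $\mathscr X$ is finite and $\Delta(\hat S^*)\le1$, this gives $\mathbb E^*\Delta(\hat S^*)\to0$. Finally, $\hat S_e$ is an average of trees each distributed as $\hat S^*$. The triangle inequality gives $\mathbb E^*\Delta(\hat S_e)\le\mathbb E^*\Delta(\hat S^*)$ for every $B$. $\square$
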